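\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{#1}}}

\begin{document}

\title{Asymptotic normality of smooth backfitting in additive inverse regression: a proof without cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bissantz, Dette and Hildebrandt (2013) recover an additive signal from a noisy convolution by smooth backfitting and Fourier inversion, and derive asymptotic normality by the method of cumulants. We give a self-contained proof which needs only two moments of the errors. One identity, obtained from the normal equations of backfitting, shows that the estimator is an average of independent random variables, up to a constant and a negligible remainder. The theorem is not true exactly as printed. We give counterexamples and make explicit the hypotheses on which the original argument relies.
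\end{abstract}

Keywords: inverse regression; additive models; smooth backfitting; oracle property

Mathematical subject classification: Primary 62G20; Secondary 62G08

\section{Introduction}\label{sec1}

Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_N,Y_N)$ be independent identically distributed observations with
\begin{equation}\label{model}
Y_k=(\psi*\theta)(\mathbf X_k)+\varepsilon_k,\qquad
\theta(\mathbf x)=\theta_0+\theta_1(x_1)+\dots+\theta_d(x_d).
\end{equation}
Here $d\ge2$, the real function $\psi\in L^1(\R^d)$ is known and has integral one, and the errors are centred, have variance $\sigma^2$ and are independent of the predictors. Estimators of $\theta_j$ for a grid design and for a known design density were studied by \citet{HBD}. The estimator of \citet{BDH} needs only the marginal distributions of the predictor. It removes the other components by smooth backfitting [see \citet{MLN}] and deconvolves the residuals. The main result of that paper, Theorem 3.2 in the arXiv version, gives its bias and its asymptotic normality.

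The difficulty is that each residual depends on the whole sample. The original proof, the only one known to us, takes a rate for the backfitting error from \citet{MLN} and an $L^1$-version of this rate from \citet{Hil}. It then splits the variance into six double sums and bounds the cumulants of every order, working out representative terms. Recent uniform expansions for smooth backfitting [see \citet{KC}, \citet{Bai}] offer no direct shortcut. They assume smooth components on a cube, and the transformation to the cube can destroy smoothness.

We use instead that the backfitting estimate enters only through one linear functional. Represent this functional by an additive function, and take that function as a test function in the normal equations. The result is the exact identity \eqref{key}, whose three remainder terms are bounded by second moments. Lindeberg's theorem finishes the proof. We need no cumulants, no covariances between residuals and no result from the asymptotic theory of backfitting.

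Several of the ingredients are known. Smooth backfitting is interpreted as a projection in \citet{MLN} and \citet{MMTW}, and \citet{HMM} use this view to simplify the local linear theory. The compactness argument for additive functions goes back to \citet{BF} [see also \citet{BKRW}], and the Gauss--Seidel analysis of backfitting to \citet{BHT}. Representers of linear functionals are a standard semiparametric device [see \citet{New}]. In direct regression, two-step estimators are compared with an oracle by \citet{HKM} and \citet{GMW}. The bias of the oracle is computed as in \citet{BDH}.

Section \ref{sec2} recalls the estimator. Section \ref{sec3} states the theorem and explains where the printed version has to be corrected. The proof is given in Section \ref{sec4}.

\section{Smooth backfitting and Fourier inversion}\label{sec2}

Let $\psi_i$ be the $i$th marginal of $\psi$ and $g_i=\psi_i*\theta_i$, so that $Y_k=\theta_0+\sum_i g_i(X_{k,i})+\varepsilon_k$. With $\Phi_\phi(w)=\int e^{\ii wy}\phi(y)\,dy$ we have $\Phi_{g_i}=\Phi_{\psi_i}\Phi_{\theta_i}$. Denote the density and distribution function of $X_{k,i}$ by $f_i$ and $F_i$. For a fixed index $j$ and a fixed point $x$ the estimator is computed in three steps.

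\begin{itemize}
\item[(1)] Put $Z_{k,i}=F_i(X_{k,i})$. These variables are uniform on $[0,1]$.

\item[(2)] For a kernel $L$ and a bandwidth $b$ let $L_b=L(\cdot/b)/b$. Let $\hat p_i$ and $\hat p_{il}$ be the marginals of the density estimate $N^{-1}\sum_k\prod_iL_b(u_i-Z_{k,i})$. Starting from $m^{(0)}=(m^{(0)}_1,\dots,m^{(0)}_d)$, perform $r_0$ sweeps through $i=1,\dots,d$ of the update
\begin{equation}\label{update}
m_i(u)\leftarrow\frac{\sum_kL_b(u-Z_{k,i})Y_k}{N\hat p_i(u)}-\overline Y
-\sum_{l\ne i}\int_\R m_l(t)\Big[\frac{\hat p_{il}(u,t)}{\hat p_i(u)}-\hat p_l(t)\Big]dt ,
\end{equation}
with the value $0$ where $\hat p_i(u)=0$. Write $m^{(\nu)}$ for the result of $\nu$ sweeps.

\item[(3)] For a real kernel $K$ and sequences $h\to0$, $a_N\to0$ define
\[
\kappa(y)=\frac1{2\pi}\int e^{-\ii wy}\frac{\Phi_K(hw)}{\Phi_{\psi_j}(w)}\,dw,\qquad
W_k=\frac{\kappa(x-X_{k,j})}{\max\{f_j(X_{k,j}),f_j(1/a_N)\}} .
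\]
The estimator is
\begin{equation}\label{est}
\hat\theta_j(x)=\frac1N\sum_{k=1}^NW_k\Big(Y_k-\overline Y-\sum_{i\ne j}m_i^{(r_0)}(Z_{k,i})\Big).
\end{equation}
\end{itemize}
This is the estimator (2.12) of \citet{BDH}, whose $h_B$ is our $b$. We compare it with the oracle
\[
\tilde\theta_j(x)=\frac1N\sum_{k=1}^NW_k\big(g_j(X_{k,j})+\varepsilon_k\big).
\]

\section{Asymptotic properties}\label{sec3}

We drop the index $k$ for a generic observation and put $J=[-1/a_N,1/a_N]$. Positive constants which do not depend on $N$ are denoted by $c$ and $C$. The first group of assumptions follows the numbering of \citet{BDH}.

\begin{itemize}
\item[(A1)] $L$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$, and $b\asymp N^{-1/5}$.
\item[(A2)] $0<\sigma^2<\infty$.
\item[(A3)] Each $g_i$ is bounded and has a Lipschitz second derivative.
\item[(A4)] For some $\beta_j>0$ and all small $h>0$,
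\[
\int\frac{|\Phi_K(w)|}{|\Phi_{\psi_j}(w/h)|}\,dw\le Ch^{-\beta_j},\qquad
\int\frac{|\Phi_K(w)|^2}{|\Phi_{\psi_j}(w/h)|^2}\,dw\asymp h^{-2\beta_j}.
\]
\item[(A5)] $\Phi_K$ is even, vanishes outside $[-1,1]$ and equals $1$ on an interval $[-b_0,b_0]$, $b_0>0$. Moreover $|\Phi_K|\le1$.
\item[(A6)] $\int|\Phi_{\theta_j}(w)||w|^{s-1}dw<\infty$ for some $s>1$.
\item[(A7)] $\int|g_i(y)||y|^rdy<\infty$ for all $i$, where $a_N^{r-1}=o(h^{\beta_j+s})$. In particular $r>1$.
\item[(A8)] The densities $f_i$ may depend on $N$, and $f_j\ge f_j(1/a_N)>0$ on $J$.
\item[(A9)] For $i\ne l$ the pair $(Z_i,Z_l)$ has a density with $p_{il}(u,t)\le\eta(t)$, where $\eta\in L^1[0,1]$. Moreover $\PP(X_j\notin J)\to0$, and $\sup_{N,y}\PP(|X_j-y|\le\delta)\to0$ as $\delta\to0$.
\end{itemize}
The second group fixes points which the printed statement leaves open.
\begin{itemize}
\item[(B1)] $\E g_j(X_j)=0$. The law of $\mathbf Z$ does not depend on $N$, and a sum $\sum_in_i(Z_i)$ of square integrable terms is almost surely constant only if each term is.
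\item[(B2)] The starting values are bounded by $CY^*$, where $Y^*=1+\max_k|Y_k|$. The number of sweeps satisfies $r_0/\log N\to\infty$ and $r_0\le e^{\sqrt N}$.
\item[(B3)] $f_j\le C$ and $\int_J\kappa^2(x-y)\,dy\ge c\int_\R\kappa^2$.
\end{itemize}

\begin{rem}\label{rem1}\quad
\begin{itemize}
\item[(a)] Assumptions (A1)--(A8) are contained in the original ones, if $L$ is read as a density and (A4) as a statement about $h\to0$. The original (A9) is missing from the printed theorem but is used in its proof. It bounds the conditional density of $X_l$ given $X_i$ by a fixed integrable function $\eta_{li}$. This implies our (A9), because then $p_{il}(u,\cdot)\le(\eta_{li}/f_l)\circ F_l^{-1}$ and $f_j\le\eta_{ji}$. Our version also admits the uniform design on $J^d$.

\item[(b)] Assumption (B1) is the usual identifiability condition. The original proof inherits a stronger one from \citet{MLN}, where the components are centred and the design has a fixed density bounded away from zero and infinity. That proof also replaces $m^{(r_0)}$ by the limit of the iteration, and (B2) justifies this replacement.

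\item[(c)] Assumption (B3) is needed only for the lower bound on the variance. The original proof uses $f_j\le C$ at this point and applies Parseval's identity as if $J$ were $\R$. The condition on $\kappa$ holds whenever $\Phi_K(h\,\cdot)/\Phi_{\psi_j}$ has total variation $O(h^{-\beta_j})$, since then $|\kappa(y)|\le Ch^{-\beta_j}/|y|$. An example is the Laplace density with the sinc kernel.
\end{itemize}
\end{rem}

\begin{theorem}\label{thm}
Assume {\rm(A1)--(A9), (B1), (B2)} and
\begin{equation}\label{band}
N^{1/5}h^{s+\beta_j}f_j(1/a_N)\to\infty,
\end{equation}
and define
\[
V_{N,j}=\frac1N\int\kappa^2(x-y)\frac{(g_j^2(y)+\sigma^2)f_j(y)}{\max\{f_j(y),f_j(1/a_N)\}^2}\,dy .
\]
Then there are constants $B_N=o(h^{s-1})$ such that
\begin{equation}\label{oracle}
\E\big|\hat\theta_j(x)-\tilde\theta_j(x)-B_N\big|=o(V_{N,j}^{1/2}),
\end{equation}
and we have
\begin{equation}\label{clt}
V_{N,j}^{-1/2}\big(\hat\theta_j(x)-\E\hat\theta_j(x)\big)\Rightarrow\mathcal N(0,1),\qquad
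\E\hat\theta_j(x)=\theta_j(x)+o(h^{s-1}).
\end{equation}
The first of the inequalities
\begin{equation}\label{var}
cN^{1/2}h^{\beta_j+1/2}f_j(1/a_N)^{1/2}\le V_{N,j}^{-1/2}\le CN^{1/2}h^{\beta_j+1/2}
\end{equation}
holds as well, and the second holds if {\rm(B3)} is added.
\end{theorem}

Statements \eqref{clt} and \eqref{var} are the conclusions of \citet{BDH}, with the constants that appear in their proof. Their other two bandwidth conditions, the third part of their (A4) and their moment of order $\alpha>5/2$ are not needed.

\begin{rem}\label{rem2}
Under (A1)--(A8) and the bandwidth conditions alone the conclusions are false, for three separate reasons.
\begin{itemize}
\item[(a)] If $d=2$, $X_1=X_2$ and $\psi_1=\psi_2$, the components $(\theta_1,-\theta_1)$ and $(0,0)$ generate the same data. The bias statement cannot hold for both.

\item[(b)] Without the centring in (B1), the proof below gives $\E\hat\theta_j(x)=\theta_j(x)-\E g_j(X_j)\,\E W+o(h^{s-1})$. For a fixed design, a Laplace density $\psi_j$ and a smooth $\Phi_K$ one has $\E W\to1$. Thus the bias does not vanish if $\theta_j>0$.

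\item[(c)] Without (B3) the second inequality in \eqref{var} can fail. Take $\theta=0$, independent Cauchy predictors, normal errors, the sinc kernel, and a product function $\psi$ with $\Phi_{\psi_i}(w)=e^{\ii w^3}(1+w^2)^{-2}$. This function and its derivative are square integrable, so $\psi\in L^1$, and $\beta_j=4$. Van der Corput's lemma bounds $|\int_Ie^{\ii\varphi}\chi|$ by $C(\sup_I|\chi|+\int_I|\chi'|)$ if $|\varphi'''|\ge1$ on the interval $I$ [see \citet{St}, Chapter VIII]. Hence $|\kappa|\le Ch^{-4}$. Choose $h=1/\log N$, $a_N=h^{1/8}$, $s=2$ and $r=50$. Then $|W|\le Ch^{-17/4}$ and all the original assumptions hold, but $NV_{N,j}\le Ch^{-17/2}=o(h^{-2\beta_j-1})$.
\end{itemize}
\end{rem}

\begin{rem}
The upper bound on $r_0$ is used only outside an event $\Omega$ with $\PP(\Omega^c)\le Ce^{-cN^{3/5}}$. For larger $r_0$, and for the limit of the iteration, the proof gives Theorem \ref{thm} for $\I_\Omega\hat\theta_j(x)$. In that case we make no claim about the expectation over $\Omega^c$.
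\end{rem}

\section{Appendix: Proof of Theorem \ref{thm}}\label{sec4}

Apart from textbook facts we use three results.
\begin{itemize}
\item If $\psi_j\in L^1(\R)$ and $\Phi_{\psi_j}(0)\neq0$, there is $\chi\in L^1(\R)$ with $\Phi_\chi=1/\Phi_{\psi_j}$ near $0$ [Wiener's lemma, see \citet{Kat}, Chapter VIII].
\item The mean of $N$ independent centred vectors of norm at most $D$ in a separable Hilbert space has norm larger than $t$ with probability at most $2e^{-Nt^2/(2D^2)}$ [see \citet{Pin}, Theorem 3.5].
\item The empirical distribution function of $N$ independent copies of a real random variable has uniform error larger than $t$ with probability at most $2e^{-2Nt^2}$ [see \citet{Mas}].
\end{itemize}

Let $N$ be large, $\omega^2=\E W^2$ and $M=\|\kappa\|_\infty/f_j(1/a_N)$, so that $|W|\le M$. From (A3), (A4) and \eqref{band} we have
\begin{equation}\label{basic}
\|\kappa\|_\infty\le Ch^{-\beta_j-1},\qquad \int\kappa^2\asymp h^{-2\beta_j-1},\qquad NV_{N,j}\asymp\omega^2,\qquad bM=o(h^{s-1}).
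\end{equation}
Define $\gamma_i=g_i\circ F_i^{-1}-\E g_i(X_i)$ on $(0,1)$ and $\gamma_i=0$ elsewhere. For a tuple $n=(n_1,\dots,n_d)$ of functions write $n_+(\mathbf z)=\sum_in_i(z_i)$ and $n_-(\mathbf z)=\sum_{i\ne j}n_i(z_i)$. Then $Y-\E Y=\gamma_+(\mathbf Z)+\varepsilon$.

We treat smoothing as conditioning on a perturbed predictor. Let $\mathbf S=\mathbf Z+b\mathbf T$, where $T_1,\dots,T_d$ have density $L$ and are independent of each other and of the observations. Each $S_i$ has the density $q=L_b*\I_{[0,1]}$, and $q\ge1/2$ on $[0,1]$. Let $\hE$ be the expectation, given the data, when the generic observation is drawn uniformly from the sample. Under $\hE$ the densities of $S_i$ and $(S_i,S_l)$ are $\hat p_i$ and $\hat p_{il}$. Put
\[
\Pi_i\zeta=\E[\zeta\,|\,S_i=\cdot\,]-\E\zeta,\qquad (Qn)_i=\Pi_i\sum_{l\ne i}n_l(S_l),\qquad A=I+Q,
\]
and define $\hat\Pi_i,\hat Q,\hat A$ in the same way from $\hE$, with $\hat\Pi_i\zeta=0$ where $\hat p_i=0$. Then \eqref{update} reads $m_i\leftarrow\hat\Pi_iY-(\hat Qm)_i$. This is the Gauss--Seidel iteration for the system $\hat Am=\hat\Pi Y$, where $\hat\Pi Y=(\hat\Pi_iY)_{i\le d}$.

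We work in $\mathcal H=L^2(q)^d$, with norm $\|\cdot\|$. The operator $A$ is self-adjoint, since
\begin{equation}\label{form}
\langle An,v\rangle=\Cov\big(n_+(\mathbf S),v_+(\mathbf S)\big)+\sum_i\E n_i(S_i)\,\E v_i(S_i).
\end{equation}
For $z\in[0,1]$ let $\rho_z=L_b(\cdot-z)/q$ and $\bar n_l(z)=\E[n_l(S_l)|Z_l=z]=\langle n_l,\rho_z\rangle$. In $Q$ and $\hat Q$ we may replace $n_l(S_l)$ by $\bar n_l(Z_l)$. If $L((u-z)/b)=y$, Lipschitz continuity gives $L((u-z')/b)\ge y/2$ for $z'$ in a subinterval of $[0,1]$ of length $cby$, so $q(u)\ge cy^2$. Therefore
\begin{equation}\label{rho}
\|\rho_z\|^2\le C/b,\qquad \|Qn\|_\infty+\|\hat Qn\|_\infty\le Cb^{-1/2}\|n\|.
\end{equation}
To evaluate functions at the data points we use the stronger Hilbert norm
\[
\|n\|_*^2=b^{-3}\|n\|^2+b^3\sum_i\int_0^1(n_i')^2,
\]
for which $\sup_{[0,1]}n_i^2\le\int_0^1(n_i^2+2|n_in_i'|)\le C\|n\|_*^2$.

The theorem follows from four statements. The weights satisfy
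\begin{equation}\label{S1}
\E[Wg_j(X_j)]=\theta_j(x)+o(h^{s-1}),\quad\ \omega\to\infty,\quad\ \E\big[\E[W|Z_i]^2\big]=o(\omega^2)\ \ (i\ne j).
\end{equation}
The operator $A$ is invertible, and with $m=A^{-1}\Pi Y$ we have for all $n\in\mathcal H$
\begin{equation}\label{S2}
\langle An,n\rangle\asymp\|n\|^2,\qquad\|A^{-1}n\|_\infty\le C\|n\|_\infty,\qquad|\langle A(\gamma-m),n\rangle|\le Cb\|n\|_\infty .
\end{equation}
In particular $\|m\|_\infty\le C$. Finally, there is an event $\Omega$, determined by the predictors, such that $\PP(\Omega^c)\le Ce^{-cN^{3/5}}$, the solution $\hat m=\hat A^{-1}\hat\Pi Y$ exists on $\Omega$, and
\begin{gather}
\E\big[\I_\Omega\|\hat m-m\|_*^2\big]=O(b),\label{S3}\\
\E\big|\hat\theta_j(x)-\I_\Omega\,\hE[W(Y-\overline Y-\hat m_-(\mathbf Z))]\big|=o(N^{-1/2}).\label{S4}
\end{gather}
Point values of $m$ and $\hat m$ are given by $m=\Pi Y-Qm$ and $\hat m=\hat\Pi Y-\hat Q\hat m$. We first deduce the theorem and then prove \eqref{S1}--\eqref{S4}.

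\step{Proof of \eqref{oracle}:}
Let $\tau_i=\I_{[0,1]}\E[W|Z_i=\cdot\,]/q$ for $i\ne j$, let $\tau_j=0$, and put $v=A^{-1}\tau$. By \eqref{S1} and \eqref{S2},
\[
\|v\|=o(\omega),\qquad\|v\|_\infty\le CM .
\]
Write $v_0=v_+(\mathbf S)-\E v_+(\mathbf S)$ and $\Gamma(n)=v_0\,n_+(\mathbf S)+\sum_in_i(S_i)\,\E v_i(S_i)$. By \eqref{form},
\begin{equation}\label{riesz}
\E[Wn_-(\mathbf Z)]=\langle\tau,n\rangle=\langle An,v\rangle=\E\Gamma(n),
\end{equation}
so the random linear functional $\lambda(n)=Wn_-(\mathbf Z)-\E[\Gamma(n)|\mathbf Z]$ has mean zero.

The normal equations $\hat A\hat m=\hat\Pi Y$ give $\hE\hat m_i(S_i)=0$ and $\hE[Y-\overline Y-\hat m_+(\mathbf S)|S_i]=0$ for all $i$. As $v_0$ is additive, it follows that $\hE\Gamma(\hat m)=\hE[v_0(Y-\overline Y)]$. In the same way $\E\Gamma(m)=\E[v_0(Y-\E Y)]$. Substituting
\[
\hE[W\hat m_-(\mathbf Z)]=\hE[Wm_-(\mathbf Z)]+(\hE\lambda)(\hat m-m)+\hE[v_0(Y-\overline Y)]-\hE\Gamma(m)
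\]
and $\gamma_j(Z_j)=g_j(X_j)$, we obtain on $\Omega$ the identity
\begin{equation}\label{key}
\hE[W(Y-\overline Y-\hat m_-(\mathbf Z))]=\tilde\theta_j(x)+\hE\xi-(\overline Y-\E Y)\,\hE[W-v_0]-(\hE\lambda)(\hat m-m),
\end{equation}
where $\xi=W(\gamma-m)_-(\mathbf Z)+\Gamma(m)-v_0(Y-\E Y)$. Each $\hE$ on the right is a mean of $N$ independent identically distributed terms. We bound the three remainders in turn.

(i) By \eqref{riesz} and \eqref{S2},
\[
B_N:=\E\xi=\langle A(\gamma-m),v\rangle=O(bM)=o(h^{s-1}).
\]
Taking $n=\gamma-m$ in \eqref{S2} gives $\|\gamma-m\|^2\le Cb$. Since $\gamma-m$ is uniformly bounded, $\int_0^1\eta\,(\gamma_i-m_i)^2\to0$. Conditioning on $Z_j$ and using (A9), we get
\[
N\Var(\hE\xi)\le\E\xi^2\le C\omega^2\sum_{i\ne j}\int_0^1\eta\,(\gamma_i-m_i)^2+C\|v\|^2=o(\omega^2).
\]

(ii) We have $\E v_0=0$, and $\E W=o(\omega)$ by \eqref{S1}. The Cauchy--Schwarz inequality gives
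\[
\E\big|(\overline Y-\E Y)\,\hE[W-v_0]\big|\le CN^{-1/2}\big(|\E W|+N^{-1/2}\omega\big)=o(N^{-1/2}\omega).
\]

(iii) By \eqref{rho} and $bM\to0$,
\[
|\lambda(n)|\le C|W|\,\|n\|_*+CMb^{-1/2}\|n\|\le C(|W|+1)\|n\|_* .
\]
Thus $\hE\lambda$ is a mean of independent centred vectors in the Hilbert space dual to $\|\cdot\|_*$, and its expected squared norm is at most $C\omega^2/N$. The Cauchy--Schwarz inequality and \eqref{S3} give
\[
\E\big[\I_\Omega|(\hE\lambda)(\hat m-m)|\big]\le CN^{-1/2}\omega\,b^{1/2}.
\]

These three bounds, \eqref{S4} and $\E[\I_{\Omega^c}|\tilde\theta_j(x)+B_N|]\le CM\,\PP(\Omega^c)$ prove \eqref{oracle}.

\step{Proof of \eqref{clt} and \eqref{var}:}
The summands $W(g_j(X_j)+\varepsilon)$ of the oracle have bounded mean and second moment $NV_{N,j}\to\infty$. Hence $\Var\tilde\theta_j(x)\sim V_{N,j}$. They are bounded by $|W|U$, where $U=\|g_j\|_\infty+|\varepsilon|$ is independent of $W$. As $M=o(N^{1/5})$, we have for every $\delta>0$
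\[
\omega^{-2}\,\E\big[W^2U^2\,\I\{|W|U>\delta\omega\sqrt N\}\big]\le\E\big[U^2\,\I\{U>\delta\omega\sqrt N/M\}\big]\to0 .
\]
Lindeberg's theorem applies to $\tilde\theta_j(x)$, and \eqref{oracle} transfers the limit to $\hat\theta_j(x)-\E\hat\theta_j(x)$. The bias statement follows from \eqref{oracle}, \eqref{S1} and $V_{N,j}^{1/2}\le CMN^{-1/2}=o(h^{s-1})$. Finally, \eqref{var} follows from \eqref{basic} and
\[
\int_J\frac{\kappa^2(x-y)}{f_j(y)}\,dy\le\omega^2\le\frac1{f_j(1/a_N)}\int_\R\kappa^2 .
\]

\step{Proof of \eqref{S1}:}
The ratio $f_j/\max\{f_j,f_j(1/a_N)\}$ lies in $[0,1]$ and equals $1$ on $J$. So for $\phi\in L^1$,
\begin{equation}\label{test}
\Big|\E[W\phi(X_j)]-\frac1{2\pi}\int e^{-\ii wx}\frac{\Phi_K(hw)}{\Phi_{\psi_j}(w)}\Phi_\phi(w)\,dw\Big|\le\|\kappa\|_\infty\int_{J^c}|\phi| .
\end{equation}
For $\phi=g_j$ the right side is $O(h^{-\beta_j-1}a_N^r)=o(h^{s-1})$ by (A7). The second term on the left differs from $\theta_j(x)$ by at most $\int_{|w|>b_0/h}|\Phi_{\theta_j}|=o(h^{s-1})$, by (A5) and (A6). This is the first assertion.

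By (A4) and (A5), $\int_{-R}^R|\Phi_{\psi_j}|^{-1}=O(R^{\beta_j+1})$ as $R\to\infty$, so $1/\Phi_{\psi_j}$ is a tempered distribution. For $\phi\in C_c^\infty$, \eqref{test} and dominated convergence give
\[
\E[W\phi(X_j)]\to\frac1{2\pi}\int e^{-\ii wx}\frac{\Phi_\phi(w)}{\Phi_{\psi_j}(w)}\,dw .
\]
If $\omega$ were bounded along a subsequence, this limit would be bounded by $C\|\phi\|_\infty$. Then $1/\Phi_{\psi_j}$ would be the Fourier transform of a finite measure, and hence bounded. This contradicts the Riemann--Lebesgue lemma, so $\omega\to\infty$.

Now fix $t\in(0,1)$, $\delta>0$ and a smooth density $\varphi$ supported in $[-\delta,\delta]$. Let $\phi$ be the convolution of $\varphi$ with the indicator of $\{y\le F_j^{-1}(t):|y|\le1/a_N-\delta\}$. Then $0\le\phi\le1$, $\phi$ vanishes outside $J$, and $|\Phi_\phi(w)|\le2|\Phi_\varphi(w)/w|$. Replace the fraction $\Phi_K(hw)/\Phi_{\psi_j}(w)$ in \eqref{test} by the function $\Phi_\chi$ of Wiener's lemma, which agrees with it on some interval $[-c,c]$. This gives
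\[
|\E[W\phi(X_j)]|\le|\chi*\phi(x)|+\int_{|w|>c}\frac{|\Phi_\varphi(w)|}{|w|}\Big(\frac1{|\Phi_{\psi_j}(w)|}+\|\chi\|_1\Big)dw\le C_\delta .
\]
Inside $J$, the function $\phi$ differs from $\I\{\cdot\le F_j^{-1}(t)\}$ only within distance $2\delta$ of $F_j^{-1}(t)$ and $\pm1/a_N$. Therefore
\[
\big|\E[W\I\{Z_j\le t\}]\big|\le C_\delta+\omega\Big(\PP(X_j\notin J)+3\sup_y\PP(|X_j-y|\le2\delta)\Big)^{1/2}.
\]
Letting $N\to\infty$ and then $\delta\to0$, we see from (A9) that the left side is $o(\omega)$. So the unit vector $W/\omega$, as a function of $Z_j$, tends weakly to zero in $L^2[0,1]$. The integral operators with kernels $p_{il}$ are compact, because $p_{il}^2(u,t)\le\eta(u)\eta(t)$. Hence $\E[W|Z_i]/\omega\to0$ in $L^2$ for $i\neq j$.

\step{Proof of \eqref{S2}:}
For $b=0$ the operator $A$ is the identity plus a compact operator. It is nonnegative and injective by \eqref{form} and (B1), and therefore bounded below. Thus $\Var n_+(\mathbf Z)\ge c\sum_i\Var n_i(Z_i)$ with some $c\le1$. For $b>0$ the $S_i$ are independent given $\mathbf Z$, so
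\[
\Var n_+(\mathbf S)=\Var\bar n_+(\mathbf Z)+\sum_i\E\Var\big(n_i(S_i)|Z_i\big)\ge c\sum_i\Var n_i(S_i).
\]
By \eqref{form} we obtain $c\|n\|^2\le\langle An,n\rangle\le d\|n\|^2$.

If $An$ is bounded, so is $n=An-Qn$, by \eqref{rho}. For $l\ne i$ the conditional density of $Z_l$ given $S_i$ is at most $\eta$. Hence for every $R>0$,
\[
\|Qn\|_\infty\le\sum_l\E\big[(\eta(Z_l)+1)|n_l(S_l)|\big]\le d(R+1)\|n\|+d\|n\|_\infty\int_{\{\eta>R\}}\eta .
\]
Fix $R$ so that the last integral is at most $1/(2d)$. Then $\|n\|_\infty\le2\|An\|_\infty+C\|n\|\le C\|An\|_\infty$.

By (A3) and Taylor's formula $g_i''$ is bounded, so $|g_i'(y)|\le(|g_i(y)|+|g_i(y+t)|)/t+Ct$ for $t>0$. Integrate over $[k,k+1]$ with $t=(1+|k|)^{-r}$ and sum over $k\in\mathbb Z$. By (A7) this gives $\int|g_i'|<\infty$. As $F_i^{-1}$ is monotone, the total variation of $\gamma_i$ is bounded uniformly in $N$, and so $\E|\gamma_i(S_i)-\gamma_i(Z_i)|\le Cb$. Since $\langle Am,n\rangle=\Cov(\gamma_+(\mathbf Z),n_+(\mathbf S))$, \eqref{form} yields
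\[
\langle A(\gamma-m),n\rangle=\Cov\big(\gamma_+(\mathbf S)-\gamma_+(\mathbf Z),n_+(\mathbf S)\big)+\sum_i\E[\gamma_i(S_i)-\gamma_i(Z_i)]\,\E n_i(S_i),
\]
which is bounded by $Cb\|n\|_\infty$.

\step{Proof of \eqref{S3}:}
Let $\zeta$ be a function of the observation. The Nadaraya--Watson estimate $\hat\zeta=\hat\Pi_i\zeta+\hE\zeta$ is at each point a convex combination of the sample values of $\zeta$, with weights determined by the predictors. We have $\hat\zeta\,\hE\rho_{Z_i}=\hE[\rho_{Z_i}\zeta]$, $\E[\zeta|S_i=\cdot\,]=\E[\rho_{Z_i}\zeta]$ and $\E\rho_{Z_i}=1$. Hence
\begin{equation}\label{nw}
(\hat\Pi_i-\Pi_i)\zeta=(\hE-\E)[(\rho_{Z_i}-1)\zeta]-\hat\zeta\,(\hE-\E)\rho_{Z_i}.
\end{equation}
Taking $\zeta=\langle n_l,\rho_{Z_l}\rangle$ and using \eqref{rho}, we get
\[
\|\hat Q-Q\|\le\sum_{i\ne l}\big\|(\hE-\E)[(\rho_{Z_i}-1)\otimes\rho_{Z_l}]\big\|_{L^2(q\otimes q)}+C\sum_i\big\|(\hE-\E)[b^{-1/2}\rho_{Z_i}]\big\| .
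\]
Each term is the norm of a mean of independent centred vectors of norm at most $C/b$. For a small constant $\delta>0$ let $\Omega$ be the event that $\|\hat Q-Q\|\le\delta$ and that the empirical distribution function of each $Z_i$ has uniform error at most $\delta b$. The two exponential inequalities give $\PP(\Omega^c)\le Ce^{-cNb^2}$. On $\Omega$ we have $\|\hat A^{-1}\|\le C$ by \eqref{S2}.

The $i$th component of $\hat A(\hat m-m)$ is $(\hat\Pi_i-\Pi_i)\zeta$ with $\zeta=Y-\sum_{l\ne i}\bar m_l(Z_l)$. Given the predictors, $\zeta$ and therefore $\hat\zeta(u)$ have second moments at most $C$. Thus \eqref{nw} and \eqref{rho} give
\begin{equation}\label{l2}
\E\big[\I_\Omega\|\hat m-m\|^2\big]\le C/(Nb)\le Cb^4 .
\end{equation}

For the derivatives a crude bound suffices. On $\Omega$ we have $\hE\I\{|Z_i-u|\le b\}\le3b$, so $|\hat p_i'|\le C/b$. Integration by parts gives $|\hat p_i-q|\le\delta\int|L'|$, so $\hat p_i\ge1/4$ on $[0,1]$. There, up to a constant, $\hat m_i(u)=\hE[L_b(u-Z_i)\zeta]/\hat p_i(u)$, where now $\zeta=Y-\sum_{l\ne i}\langle\hat m_l,\rho_{Z_l}\rangle$. The quotient rule and the Cauchy--Schwarz inequality give
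\[
\hat m_i'(u)^2\le Cb^{-4}\big(\hE[|\zeta|\,\I\{|Z_i-u|\le b\}]\big)^2\le Cb^{-3}\,\hE[\zeta^2\,\I\{|Z_i-u|\le b\}].
\]
By \eqref{rho} it follows that
\[
\int_0^1(\hat m_i')^2\le Cb^{-2}\,\hE\zeta^2\le Cb^{-2}\big(1+\hE Y^2+b^{-1}\|\hat m-m\|^2\big).
\]
The same calculation under $\E$ gives $\int_0^1(m_i')^2\le Cb^{-2}$. Together with \eqref{l2} this proves \eqref{S3}.

\step{Proof of \eqref{S4}:}
Let $Q_<$ consist of the blocks of $Q$ below the diagonal, and put $G=I-(I+Q_<)^{-1}A$. Define $\hat G$ in the same way. One sweep multiplies $m^{(\nu)}-\hat m$ by $\hat G$. For $e=n-Gn$ we have $An=(I+Q_<)e$. Hence $\|n\|\le C\|e\|$ and $2\langle An,e\rangle=\|e\|^2+\langle Ae,e\rangle$, which gives the classical Gauss--Seidel estimate
\[
\langle AGn,Gn\rangle=\langle An,n\rangle-\|e\|^2\le(1-c)\langle An,n\rangle .
\]
Since $(I+Q_<)^{-1}=\sum_{k<d}(-Q_<)^k$, we have $\|\hat G-G\|\le C\delta$ on $\Omega$. For small $\delta$ the operator $\hat G$ is therefore also a uniform contraction in the norm $\langle An,n\rangle^{1/2}$. Applying \eqref{rho} to the last sweep, we obtain
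\[
\|m^{(r_0)}-\hat m\|_\infty\le Cb^{-1/2}(1-c)^{r_0}Y^*\qquad\text{on }\Omega .
\]

On $\Omega^c$ we may centre the starting values under $\hE$, as this changes no update. Each update then minimizes $\hE(Y-\overline Y-n_+(\mathbf S))^2$ over one component of the current tuple $n$. This criterion therefore stays below $(CY^*)^2$, and an update moves its component by at most $2CY^*$ in $L^2(\hat p_i)$. For $\nu\le r_0$ it follows that $|\bar m_l^{(\nu)}(Z_{k,l})|\le N\hE|m_l^{(\nu)}(S_l)|\le CNr_0Y^*$, and hence $\|m^{(r_0)}\|_\infty\le CNr_0Y^*$.

Given the predictors, $Y^*$ has expectation at most $CN$. The left side of \eqref{S4} is therefore at most
\[
CMN\big(b^{-1/2}(1-c)^{r_0}+Nr_0e^{-cN^{3/5}}\big),
\]
which is $o(N^{-1/2})$ by (B2). This completes the proof of Theorem \ref{thm}. \hfill$\Box$

\end{document}
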